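# The Cost of the Square Root in the Single-Step Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-step Nyström procedures for the eigenvalue and singular value decompositions of a general matrix require a square root of an $s\times s$ sample matrix $A$. We determine how large this root may have to be. Among matrices with condition number at most $\kappa$, the worst value of $\min\{\|X\|^2/\|A\|: X^2=A\}$, with complex roots allowed, is of order $\kappa^{(s-1)/2}/s^2$. This holds for all $s$ and all $\kappa\ge\kappa_0>1$, with constants that depend only on $\kappa_0$. For odd $s\ge5$ we give a normal matrix of rank $s$ in which every non-singular principal sample has condition number at most 2 and only exponentially large square roots. Finally, in a normwise error model with precision $u$, the best worst-case accuracy of an inexact root is $u^{1/3}$, up to factors polynomial in $s$ and $\log(1/u)$.

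Keywords: {Nyström, matrix square root, condition number, lower bound, branch cut}

## 1 Introduction

The Nyström method approximates a large matrix from $s$ of its rows and columns. For positive definite samples, Fowlkes, Belongie, Chung and Malik [8] obtained the eigenvectors of the approximation in a single step, by means of a square root of the sample matrix.

Nemtsov, Averbuch and Schclar [14] extended this procedure to the eigenvalue decomposition (EVD) and the singular value decomposition (SVD) of general matrices. They favor the single-step EVD on the ground of numerical accuracy. In their Section 4.3, they observe that a complex square root exists whenever the sample is non-singular. Their selection algorithm then seeks a sample whose smallest singular value is large.

A computation needs more than the existence of a root, since the factors that it forms are at least as large as that root. It is therefore natural to ask whether a well conditioned sample has a root of moderate norm.

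In this paper, we find the best possible quantitative form of this prerequisite. Let $\alpha(s,\kappa)$ be the worst value of $\|X\|^2/\|A\|$ when $A$ has order $s$ and condition number at most $\kappa$, and $X$ is its smallest complex square root. For $\kappa\ge\kappa_0>1$ we prove that
$$
c\,\frac{\kappa^{(s-1)/2}}{s^2}\le \alpha(s,\kappa)\le C\,\frac{\kappa^{(s-1)/2}}{s^2},\tag{1}
$$
where $c,C>0$ depend only on $\kappa_0$. The lower bound uses a parity argument that handles all $2^s$ roots of a real matrix at once. The upper bound takes as its branch cut a shortest path in a metric determined by the eigenvalues.

In addition, we show that under symmetric pivoting no sample selection algorithm can avoid exponential growth, even for normal matrices. We also determine, in a normwise model, how much can be recovered by accepting an inexact root.

The paper has the following structure. Section 2 recalls the single-step factors and earlier work. Sections 3 and 4 prove the lower and upper bounds in Eq. (1). Section 5 gives the consequences for the Nyström method, and Section 6 lists open questions.

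## 2 Preliminaries

All matrix norms are spectral norms, and $\kappa_2(A)$ is the ratio of the largest and smallest singular values of $A$. We fix $\kappa_0>1$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa_0$ and may change from line to line.

### 2.1 Single-Step Nyström Factors

Let $A_M$ be a non-singular $s\times s$ sample of $M$. After pivoting, $M$ and its Nyström approximation are
$$
M=\begin{bmatrix}A_M&B_M\\F_M&C_M\end{bmatrix},\qquad
\hat M=\begin{bmatrix}A_M\\F_M\end{bmatrix}A_M^{-1}\begin{bmatrix}A_M&B_M\end{bmatrix}.
$$
Given $X$ with $X^2=A_M$, the single-step procedures of [14] write $\hat M=G_UG_V$, where
$$
G_U=\begin{bmatrix}I\\F_MA_M^{-1}\end{bmatrix}X,\qquad
G_V=X\begin{bmatrix}I&A_M^{-1}B_M\end{bmatrix}.\tag{2}
$$
The EVD procedure diagonalizes $G_VG_U$. The SVD procedure diagonalizes the Gram matrices of the two factors. If $\xi$ is the product of the norms of the two block matrices in Eq. (2), then
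$$
\|X\|^2\le\|G_U\|\,\|G_V\|\le\xi\|X\|^2 .\tag{3}
$$

The longer SVD procedure of [14, Section 4.2] starts from the SVD $A_M=U\Lambda V^T$. It replaces the two copies of $X$ by $U\Lambda^{1/2}$ and $\Lambda^{1/2}V^T$, so the product of the norms of its factors is at most $\xi\|A_M\|$. The following quantity therefore measures the cost of using a square root.

**Definition 2.1. Root Growth.** For a non-singular $A\in\mathbb C^{s\times s}$ let
$$
\alpha(A)=\min_{X\in\mathbb C^{s\times s},\,X^2=A}\frac{\|X\|^2}{\|A\|},\qquad
\alpha(s,\kappa)=\sup_{\kappa_2(A)\le\kappa}\alpha(A).
$$

We always have $\alpha(A)\ge1$, with equality for normal $A$. Thus there is no cost in the setting of [8].

### 2.2 Related Work on Square Roots

The ratio $\|X\|^2/\|A\|$ governs the residual bound for the Schur method of Björck and Hammarling [3]. Higham [11] discusses choosing the signs of the eigenvalues of $X$ to make it small. We have not found an earlier determination of its worst-case growth in terms of $s$ and $\kappa$. Recent stability analyses of the Nyström method concern positive semi-definite matrices [4] or the evaluation of a cross approximation [16]. They do not involve the root of a non-normal sample.

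The closest earlier result is qualitative. Halmos, Lumer and Schäffer [9] found invertible operators on an infinite-dimensional Hilbert space that have no square root. Their obstruction is that $\sqrt z$ has no analytic branch on an annulus around the origin. Weighted shifts give related examples [17]. Our constructions are finite-dimensional versions of these, and Eq. (1) is the rate at which the obstruction appears.

Two of our techniques are borrowed. The use of Blaschke products and quotient spaces to estimate functions of matrices follows Nikolski [15] and Davies and Simon [6]. The length estimates in Section 4.3 use the method of parallel curves of Fiala [7] and Hartman [10]. The question in Section 5.2 is modeled on the approximate diagonalization problem of Davies [5].

### 2.3 Quoted Results

**Theorem 2.2 (Badea, Beckermann and Crouzeix [1, Theorem 1.2]).** Suppose that $h>0$, $\|A^{-1}\|\le1$ and $\|A\|\le e^h$. If $q$ is analytic near the closed annulus $1\le|z|\le e^h$, then $\|q(A)\|$ is at most $2+2/\sqrt3<4$ times the maximum of $|q|$ on that annulus.

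**Theorem 2.3 (Grötzsch; see [12, Chapter II, §§1–2]).** For $x>0$, let $\mu(x)$ be the modulus of the ring $\{|z|>1\}\setminus[e^x,\infty)$, normalized so that $\{1<|z|<e^h\}$ has modulus $h$. Then $\mu$ is increasing, $\mu(0+)=0$ and $\mu(x)\le x+\log4$. Suppose that a Lipschitz function vanishes on the closed unit disc and equals 1 on a curve joining a point of absolute value $e^x$ to infinity. Then its Dirichlet integral is at least $2\pi/\mu(x)$.

**Theorem 2.4 (Banks, Kulkarni, Mukherjee and Srivastava [2, Theorem 1.1]).** For $A\in\mathbb C^{s\times s}$ and $0<\delta<1$ there is $E$ with $\|E\|\le\delta\|A\|$ such that $A+E$ has an eigenvector matrix of condition number at most $4s^{3/2}(1+1/\delta)$.

We also use a standard fact [13]. A square root of $A$ commutes with $A$. Hence, if the eigenvalues of $A$ are distinct, every root is diagonal in the eigenvector basis of $A$.

## 3 Samples without a Small Square Root

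### 3.1 Construction for Odd Sample Size

Index the coordinates by $0,\dots,s-1$ modulo $s$, and let $S$ be the cyclic shift $Se_j=e_{j+1}$.

**Lemma 3.1.** Let $s$ be odd and $p=(s+1)/2$. Define $W$ by $We_j=w_je_{j+1}$, where $w_j>0$, and put
$$
K=\left(\frac{w_0\cdots w_{p-1}}{w_p\cdots w_{s-1}}\right)^{1/2}.
$$
Every square root $X$ of $W$ satisfies $|X_{p0}|\ge K/s$.

*Proof.* Let $r=(w_0\cdots w_{s-1})^{1/s}$. Define a diagonal matrix $\Delta$ by $\Delta_0=1$ and $\Delta_{j+1}=\Delta_jw_j/r$. Then $W=r\Delta S\Delta^{-1}$ and $\sqrt r\,\Delta_p=K$. The matrix
$$
Y=r^{-1/2}\Delta^{-1}X\Delta\tag{4}
$$
satisfies $Y^2=S$ and $X_{p0}=KY_{p0}$.

Since $Y$ commutes with $S$, it is circulant. The circulant matrix $Z=S^{-p}Y$ satisfies $Z^2=S^{-s}=I$. Its trace is a sum of $s$ numbers $\pm1$, so it is an odd integer. Every diagonal entry of $Z$ equals $Y_{p0}$. Therefore $|Y_{p0}|\ge1/s$. ∎

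**Corollary 3.2.** For odd $s$ and $\kappa\ge1$ there is a real $s\times s$ matrix $W$ with $\kappa_2(W)\le\kappa$ and $\alpha(W)\ge\kappa^{(s-1)/2}/s^2$.

*Proof.* Take $w_j=\kappa$ for $j<p$ and $w_j=1$ otherwise. The weights are the singular values of $W$, and $K^2=\kappa^{(s+1)/2}$. ∎

### 3.2 Construction for Even Sample Size

For even $s$, an involution can have trace zero. We restore the parity by choosing a spectrum in which one eigenvalue counts twice.

**Lemma 3.3.** Let $s$ be even, and put
$$
\ell(z)=\frac{(s+1)z-(s-1)}2,\qquad \chi(z)=\frac{z^{s+1}-\ell(z)^2}{z-1}.
$$
Then $\chi$ is a real polynomial with $s$ distinct non-zero roots. For a function $v$ on these roots define
$$
\Phi(v)=\sum_{\chi(\lambda)=0}\frac{v(\lambda)\lambda^{s/2-1}}{\chi'(\lambda)} .
$$
If $v(\lambda)^2=\lambda$ at every root, then $|\Phi(v)|\ge2/(s^2-1)$.

*Proof.* The numerator of $\chi$ has a double zero at 1 and does not vanish at 0. Differentiation gives $\chi(1)=0$ and $\chi'(1)=(s^2-1)/4$. At any other root we have $\ell(\lambda)^2=\lambda^{s+1}\ne0$. Since $\ell(\lambda)-\lambda=(s-1)(\lambda-1)/2$,
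$$
\chi'(\lambda)=\frac{(s+1)(\lambda^s-\ell(\lambda))}{\lambda-1}
=\frac{s^2-1}{2}\cdot\frac{\ell(\lambda)}{\lambda}\ne0 .
$$
Thus the roots are simple.

If $v(\lambda)^2=\lambda$, then $v(\lambda)\lambda^{s/2}=\pm\ell(\lambda)$. In the sum $\frac{s^2-1}{2}\Phi(v)$, the root 1 contributes $\pm2$ and each of the other $s-1$ roots contributes $\pm1$. The sum is therefore an odd integer. ∎

**Lemma 3.4.** For even $s$ and $\kappa\ge\kappa_0$ there is a real $s\times s$ matrix $A$ with $\kappa_2(A)\le\kappa$ and $\alpha(A)\ge c\kappa^{(s-1)/2}/s^2$.

*Proof.* Put $\rho=s^{2/s}\in[1,3]$, $r_1=\rho/\sqrt\kappa$, $r_2=\rho\sqrt\kappa$ and $c_0=(1-\kappa_0^{-1/2})/8$. We may assume that
$$
(s-1)-(s+1)r_1\ge2c_0s,\qquad \kappa^{-s/2}\le c_0^2/2,\qquad \kappa^{(s-1)/2}\ge2\rho .\tag{5}
$$
Indeed, these inequalities hold for all $\kappa\ge\kappa_0$ when $s$ is large, and for each remaining $s$ when $\kappa$ is large. The exceptional pairs $(s,\kappa)$ form a bounded set. For them we take $A=I$ and decrease $c$.

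By Eq. (5), $r_1<1$. For $|z|\le r_1$ we have $|\ell(z)|\ge c_0s$ and $|z|^{s+1}\le r_1^s\le c_0^2s^2/2$. For $|z|\ge r_2$ we have $|\ell(z)|^2\le s^2|z|^2\le|z|^{s+1}/2$. Hence
$$
|\chi(z)|\ge c_0^2s^2/4\quad(|z|\le r_1),\qquad
|\chi(z)|\ge|z|^s/4\quad(|z|\ge r_2).\tag{6}
$$
In particular, all the roots lie in the annulus $r_1<|z|<r_2$.

Consider the Hardy space of this annulus, where $\|f\|^2$ is the sum of the mean values of $|f|^2$ on the two boundary circles. For a function $v$ on the roots of $\chi$, let $\|v\|$ be the least norm of an $f$ that interpolates $v$. This is a Hilbert norm on an $s$-dimensional space.

Let $A$ act on this space by $(Av)(\lambda)=\lambda v(\lambda)$. Multiplication by $z$ and by $1/z$ shows that $\|A\|\le r_2$ and $\|A^{-1}\|\le1/r_1$. Thus $\kappa_2(A)\le\kappa$. The isometric conjugation $v(\lambda)\mapsto\overline{v(\bar\lambda)}$ commutes with $A$, so $A$ is real in a suitable orthonormal basis.

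If $f$ interpolates $v$, the residue theorem gives
$$
\Phi(v)=\frac1{2\pi i}\left(\oint_{|z|=r_2}-\oint_{|z|=r_1}\right)\frac{f(z)z^{s/2-1}}{\chi(z)}\,dz .
$$
We have $r_1^{s/2}=s\kappa^{-s/4}$ and $r_2^{s/2}=s\kappa^{s/4}$. Eq. (6) and the Cauchy–Schwarz inequality therefore yield
$$
|\Phi(v)|\le C\kappa^{-s/4}\|v\|/s .
$$

Every square root $X$ of $A$ is multiplication by some $v$ with $v(\lambda)^2=\lambda$. Lemma 3.3 now gives $\|v\|\ge c\kappa^{s/4}/s$. The constant function 1 has norm at most $\sqrt2$, and $X$ maps it to $v$. Thus $\|X\|^2\ge c\kappa^{s/2}/s^2$. The lemma follows because $\|A\|\le3\sqrt\kappa$. ∎

## 4 Choice of Square Root

### 4.1 Description and Rationale

Let $s\ge2$, $\kappa\ge\kappa_0$ and $\kappa_2(A)\le\kappa$. Put $h=\log\kappa+2/s$, and scale $A$ so that
$$
\|A\|=e^{h-1/s},\qquad \|A^{-1}\|\le e^{-1/s}.\tag{7}
$$
The eigenvalues $\lambda_1,\dots,\lambda_s$, listed with multiplicity, lie in $\Omega=\{1<|z|<e^h\}$. We write $z=e^w$ with $w=x+i\theta$.

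A simple path that crosses $\Omega$ and avoids the eigenvalues defines a branch of $\sqrt z$, and hence a root of $A$. The norm of this root is controlled by an integral of the resolvent along the path. We will bound the resolvent by a function of the eigenvalues, regard this function as a metric, and take a shortest path.

Let $g$ be the sum of the Green functions of $\Omega$ with poles $\lambda_j$, each with the singularity $-\log|z-\lambda_j|$. The function $g$ is positive in $\Omega$, vanishes on $\partial\Omega$, and extends harmonically across $\partial\Omega$ by reflection. Its fluxes
$$
a=\frac1{2\pi}\int_0^{2\pi}g_x(0,\theta)\,d\theta,\qquad
b=-\frac1{2\pi}\int_0^{2\pi}g_x(h,\theta)\,d\theta
$$
are positive.

Let $\chi_A$ be the characteristic polynomial of $A$. The function $g+\log|\chi_A|$ is harmonic near $\overline\Omega$, so its mean over $\theta$ is affine in $x$. The mean of $\log|\chi_A|$ has slope 0 at $x=0$ and slope $s$ at $x=h$. It follows that $a+b=s$, and that $g+\log|\chi_A|=ax+\operatorname{Re}H$ for a function $H$ analytic near $\overline\Omega$.

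Write $a=k+\nu$ with $k\in\{0,\dots,s-1\}$ and $0\le\nu<1$. The function $\mathcal B=\chi_Az^{-k}e^{-H}$ satisfies
$$
|\mathcal B|=e^{-g+\nu x},\qquad \mathcal B(A)=0 .\tag{8}
$$
We associate with the integers $k$ and $k+1$ the weights
$$
\omega_k(x)=e^{-\nu x},\qquad \omega_{k+1}(x)=e^{-(1-\nu)(h-x)} .
$$

### 4.2 Bounds on the Resolvent

**Lemma 4.1.** Let $R(z)=z(zI-A)^{-1}$, where $z\in\overline\Omega$ is not an eigenvalue. Then:

1. $\|R(z)\|\le(s+1)e^{g(z)}$.
2. If $0<\delta\le x\le h-\delta$, then
$$
\|R(z)\|\le\frac{12}{(1-e^{-\delta})^2}\,e^{g(z)}\max\{\omega_k(x),\omega_{k+1}(x)\}.
$$

*Proof.* By Eq. (7) and the Neumann series, $\|R\|\le(1-e^{-1/s})^{-1}\le s+1$ on $\partial\Omega$. The matrix function $\mathcal BR$ is analytic near $\overline\Omega$. Therefore $\log\|R\|-g=\log\|\mathcal BR\|-\nu x$ is subharmonic. The maximum principle gives part 1.

For part 2, put
$$
q(\zeta)=\frac z{z-\zeta}\left(1-\frac{\mathcal B(\zeta)}{\mathcal B(z)}\right),\qquad
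\eta=\max_{\zeta\in\partial\Omega}\left|\frac z{z-\zeta}\,\frac{\mathcal B(\zeta)}{\mathcal B(z)}\right| .
$$
The function $q$ is analytic near $\overline\Omega$, and $q(A)=R(z)$ by Eq. (8).

Let $d=1-e^{-\delta}$. The factor $|z/(z-\zeta)|$ is at most $1/d$ on the inner circle and at most $e^{x-h}/d$ on the outer circle. By Eq. (8),
$$
\eta\le d^{-1}e^{g(z)}\max\{\omega_k(x),\omega_{k+1}(x)\}.
$$
Cauchy's formula for $\mathcal B(\zeta)/\zeta$ at the point $z$ gives $1\le2\eta$. Hence $|q|\le1/d+\eta\le3\eta/d$ on $\partial\Omega$. Theorem 2.2 completes the proof. ∎

### 4.3 Length of the Branch Cut

Equip $\overline\Omega\setminus\{\lambda_1,\dots,\lambda_s\}$ with the length element $e^g|dw|$. This metric is flat because $g$ is harmonic. Near $\lambda_j$, the function $e^g$ is at least a positive multiple of $1/|z-\lambda_j|$. The eigenvalues are therefore infinitely far away, and shortest paths exist by compactness.

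Let $\gamma:[0,L]\to\overline\Omega$ be a shortest path from the inner circle to the outer circle, parametrized by its length $\tau$ in this metric. It is a simple smooth arc that meets $\partial\Omega$ only at its ends. For $\beta\ge0$ put
$$
\psi_\beta(y)=\int_0^ye^{\beta t}\,dt .
$$

**Lemma 4.2.**

1. For every $t\in[0,h]$, we have $L\le\psi_a(t)+\psi_b(h-t)$.
2. If $0<\tau<L$ and $|\gamma(\tau)|=e^x$, then $\tau\le\psi_a(\mu(x))$ and $L-\tau\le\psi_b(\mu(h-x))$.

*Proof.* Let $d_0$ and $d_1$ be the distances, in the metric, from the inner and outer circles. A point with $0<d_0<L$ is reached by a geodesic of length $d_0$ that leaves the inner circle perpendicularly and stays in $\Omega$.

Consider the map that sends $(\theta,t)$ to the point at length $t$ along the perpendicular geodesic from $e^{i\theta}$. Since the metric is flat, the Jacobi equation says that the Jacobian of this map is affine in $t$. Its initial value is 1, and its initial derivative is $g_x(0,\theta)\ge0$. The area formula therefore gives, for every measurable $F\ge0$,
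$$
\iint_{d_0<L}F(d_0)\,e^{2g}\,dx\,d\theta\le2\pi\int_0^LF(t)(1+at)\,dt .\tag{9}
$$

For $y_0>0$ with $\psi_a(y_0)<L$, define $\phi_0=\min\{\psi_a^{-1}(d_0),y_0\}$. This function is constant near the eigenvalues, so it is Lipschitz on $\overline\Omega$. We have $|\nabla d_0|\le e^g$ almost everywhere and $(\psi_a^{-1})'(t)=1/(1+at)$. By Eq. (9),
$$
\iint|\nabla\phi_0|^2\,dx\,d\theta\le2\pi\int_0^{\psi_a(y_0)}\frac{dt}{1+at}=2\pi y_0 .\tag{10}
$$
In the same way, $\phi_1=\min\{\psi_b^{-1}(d_1),y_1\}$ has Dirichlet integral at most $2\pi y_1$ when $\psi_b(y_1)<L$.

Suppose that part 1 fails. Choose $y_0>t$ and $y_1>h-t$ with $\psi_a(y_0)+\psi_b(y_1)<L$. Since $d_0+d_1\ge L$, the gradients of $\phi_0$ and $\phi_1$ have disjoint supports. The function $\phi_0-\phi_1$ equals $-y_1$ on the inner circle and $y_0$ on the outer circle. The Cauchy–Schwarz inequality on each radial segment gives
$$
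\frac{2\pi(y_0+y_1)^2}{h}\le\iint|\nabla(\phi_0-\phi_1)|^2\,dx\,d\theta\le2\pi(y_0+y_1).
$$
This contradicts $y_0+y_1>h$.

For part 2, take $y_0=\psi_a^{-1}(\tau)$. Since $\gamma$ is a shortest path, $d_0(\gamma(\tau'))=\tau'$ for every $\tau'$. Thus $\phi_0/y_0$ vanishes on the inner circle and equals 1 on $\gamma([\tau,L])$ and on the outer circle. Extend it by 0 and 1 to the rest of the plane. The Dirichlet integral is conformally invariant, so Theorem 2.3 and Eq. (10) give $2\pi/\mu(x)\le2\pi/y_0$. This is the first inequality. The second follows by the inversion $z\mapsto e^h/z$. ∎

### 4.4 Analysis of Root Growth

Put $T=e^{(s+1)h/4}/s$. We will repeatedly use the fact that $h\ge\log\kappa_0$, so that a fixed power of $s$ is at most $Ce^{\beta(s-2)h}$ for any fixed $\beta>0$.

**Lemma 4.3.** For $j\in\{k,k+1\}$, with $x=\log|\gamma(\tau)|$,
$$
\int_0^Le^{x/2}\omega_j(x)\,d\tau\le CT .
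$$

*Proof.* For $0\le t\le h$ we have
$$
\omega_j(t)\psi_a(t)\le\psi_j(t),\qquad
\omega_j(t)\psi_b(h-t)\le\psi_{s-j}(h-t).\tag{11}
$$
For $j=k$, the first inequality follows by moving $e^{-\nu t}$ under the integral, and the second follows from $b\le s-k$. For $j=k+1$, the first follows from $a\le k+1$, and the second follows by moving $e^{-(1-\nu)(h-t)}$ under the integral.

Put $t_j=(s-j)h/s$ and $P_j=\psi_j(t_j)+\psi_{s-j}(h-t_j)$. For an integer $i$, let $\Gamma_i$ be the set of $\tau\in(0,L)$ with $t_j+i\le x<t_j+i+1$, and let $m_i=\int_{\Gamma_i}\omega_j\,d\tau$.

For each non-empty $\Gamma_i$ we choose a point $t\in[0,h]$ with $|x-t|\le3$ on $\Gamma_i$. Then $\omega_j(x)\le e^3\omega_j(t)$ there. We apply Lemma 4.2, the bound $\mu(x)\le x+2$, and Eq. (11):

- If $-3\le i\le2$, take $t=t_j$. Part 1 of Lemma 4.2 gives $m_i\le e^3P_j$.
- If $i\le-4$, take $t=t_j+i+3$. Then $\tau\le\psi_a(t)$ on $\Gamma_i$, so $m_i\le e^3\psi_j(t)\le e^3P_j$.
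- If $i\ge3$, take $t=t_j+i-2$. Then $L-\tau\le\psi_b(h-t)$ on $\Gamma_i$, so $m_i\le e^3\psi_{s-j}(h-t)\le e^3e^{-(s-j)(i-2)}P_j$.

The integral in the lemma is at most $\sum_ie^{(t_j+i+1)/2}m_i$.

If $j=0$ or $j=s$, then $P_j=h$. Only indices with $t_j+i\le h$ contribute, so the sum is at most $Che^{h/2}$. This is at most $CT$, because $sh\le8e^{(s-1)h/4}$.

If $1\le j\le s-1$, the sum converges geometrically in both directions and is at most $Ce^{t_j/2}P_j$. With $l=s-2j$,
$$
e^{t_j/2}P_j\le\frac s{j(s-j)}\,e^{(j+1/2)(s-j)h/s}
=\frac s{j(s-j)}\,e^{(s+1)h/4}\,e^{-l(l-1)h/(4s)} .
$$
Since $l$ is an integer, $l(l-1)\ge0$. When $|l|\le s/2$, the first factor is at most $16/(3s)$. Otherwise the first factor is at most 2, and the last is at most $e^{-(s-2)h/16}\le C/s$. Both cases give $CT$. ∎

We can now state the main result.

**Theorem 4.4.** For all $s\ge1$ and $\kappa\ge\kappa_0>1$,
$$
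c\,\frac{\kappa^{(s-1)/2}}{s^2}\le\alpha(s,\kappa)\le C\,\frac{\kappa^{(s-1)/2}}{s^2},
$$
where $c$ and $C$ depend only on $\kappa_0$. The lower bound holds for real matrices $A$, with $c=1$ when $s$ is odd.

*Proof.* The lower bound is Corollary 3.2 and Lemma 3.4. The upper bound is trivial for $s=1$, so let $A$ be as in Section 4.1.

The domain $\Omega\setminus\gamma$ is simply connected and contains the eigenvalues. Choose a branch $f$ of $\sqrt z$ on it, and put $X=f(A)$. Then $X^2=A$. Cauchy's formula over the two circles and the two sides of $\gamma$, together with part 1 of Lemma 4.1, gives
$$
\|X\|\le2(s+1)e^{h/2}+\frac1\pi\int_\gamma e^{x/2}\|R\|\,|dw| .
$$
The first term is at most $CT$.

Choose $\delta>0$, depending only on $\kappa_0$, with $\mu(\delta)\le(\log\kappa_0)/8\le h/8$. By part 2 of Lemma 4.2, the portion of $\gamma$ on which $x<\delta$ or $x>h-\delta$ has length at most $2\psi_s(h/8)\le2e^{sh/8}/s$ in the metric. By part 1 of Lemma 4.1, it contributes at most
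$$
3e^{h/2+sh/8}=3se^{-(s-2)h/8}\,T\le CT .
$$
On the rest of $\gamma$ we use part 2 of Lemma 4.1 and $e^g|dw|=d\tau$. By Lemma 4.3, this portion also contributes at most $CT$.

Hence $\|X\|\le CT$. By Eq. (7), $T^2/\|A\|=e\,\kappa^{(s-1)/2}/s^2$. ∎

By Eq. (3), a sample with condition number at most $\kappa$ always admits single-step factors with
$$
\|G_U\|\,\|G_V\|\le C\xi\|A_M\|\,\kappa^{(s-1)/2}/s^2 .
$$
The case $M=A_M$ shows that only the constant can be improved.

## 5 Consequences for the Single-Step Method

### 5.1 A Normal Matrix without a Good Principal Sample

Theorem 4.4 concerns a given sample. We now show that a selection algorithm may have no better sample to choose.

Let $s\ge5$ be odd and $p=(s+1)/2$. Put $n_j=1$ for $0\le j\le p$ and $n_j=2$ for $p<j<s$. Divide $n=3(s-1)/2$ indices into consecutive groups of sizes $n_j$. Let $Q\in\mathbb R^{n\times s}$ have the normalized indicator vectors of the groups as its columns. Define
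$$
M=QSQ^T,\qquad N=\operatorname{diag}(n_j),\qquad W=N^{-1/2}SN^{-1/2}.\tag{12}
$$
The matrix $M$ is normal and has rank $s$. Its non-zero singular values equal 1, and its non-zero eigenvalues are the $s$-th roots of unity.

The matrix $W$ has the form in Lemma 3.1, with $w_j=(n_jn_{j+1})^{-1/2}$. Thus
$$
\|W\|=1,\qquad \kappa_2(W)\le2,\qquad K=2^{(s-3)/4}.
$$

**Theorem 5.1.** Let $A_M$ be any non-singular $s\times s$ sample of the matrix $M$ in Eq. (12). Assume that its row and column indices are listed in increasing order, or that the same permutation is applied to both lists. (This covers every symmetric pivoting.) Then:

1. $\hat M=M$ and $\kappa_2(A_M)\le2$.
2. For every complex square root of $A_M$, the single-step factors satisfy
$$
\|G_U\|\,\|G_V\|\ge\frac{2^{(s-3)/2}}{s^2},\qquad \kappa_2(G_U^*G_U)\ge\frac{2^{s-4}}{s^4}.
$$
3. The two Gram matrices of the longer SVD procedure have condition number at most 4.

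*Proof.* Rows of $M$ in the same group are equal, and so are columns. A non-singular sample therefore takes exactly one row and one column from each group. In increasing order, it equals $W$. A common permutation is an orthogonal similarity, so we may assume that $A_M=W$.

The sampled columns and rows are $QN^{1/2}W$ and $WN^{1/2}Q^T$. This gives $\hat M=M$. Up to the pivoting, it also gives
$$
G_U=QN^{1/2}X,\qquad G_V=XN^{1/2}Q^T .
$$
Both norms are at least $\|X\|$, and $\|X\|\ge K/s$ by Lemma 3.1.

Since $X=X^{-1}W$, we have $\|X^{-1}\|\ge\|X\|$. Therefore $\kappa_2(G_U)\ge\kappa_2(X)/\sqrt2\ge K^2/(\sqrt2s^2)$. Squaring proves part 2.

If $W=U\Lambda V^T$ is an SVD, the longer procedure has the factors $QN^{1/2}U\Lambda^{1/2}$ and $\Lambda^{1/2}V^TN^{1/2}Q^T$. Each has condition number at most 2. ∎

For example, $s=83$ gives a $123\times123$ matrix for which the single-step Gram matrix has condition number above $2^{53}$.

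The longer EVD procedure of [14] is affected as well. All the eigenvalues of $W$ have the same absolute value $r\ge2^{-1/2}$. If $W=U\Lambda U^{-1}$, its factors contain the blocks $U\Lambda^{1/2}$ and $\Lambda^{1/2}U^{-1}$. The product of their norms is at least $\sqrt r\,\|U\Lambda^{1/2}U^{-1}\|\ge\sqrt rK/s$.

The assumption on the ordering is needed, because a cyclic permutation of the rows turns $W$ into a diagonal matrix. However, a few interchanges do not suffice in general.

**Corollary 5.2.** For odd $s\ge5$ and any integer $t\ge0$ there is a real matrix $A$ of order $(2t+1)s$ with $\kappa_2(A)\le4$ such that $\alpha(PA)\ge2^{(s-5)/2}/s^2$ for every product $P$ of at most $t$ row interchanges.

*Proof.* Let $A=\bigoplus_{i=0}^{2t}\beta_iW$ with $\beta_i\in[1/2,1]$. Each $P$ leaves some block $\beta_iW$ untouched. This block is a direct summand of $PA$, and the other summand does not depend on $\beta_i$. For almost every choice of the $\beta_i$, the two summands have disjoint spectra for each of the finitely many $P$. Every root of $PA$ then has a root of $\beta_iW$ as a direct summand. Lemma 3.1 gives the bound. ∎

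### 5.2 Inexact Square Roots

One may accept a residual in exchange for a smaller root. For a precision $0<u<1$ define
$$
\varepsilon_u(A)=\inf_{X\in\mathbb C^{s\times s}}\frac{\|X^2-A\|+u\|X\|^2}{\|A\|}.
$$
Up to a factor of 2, the numerator is the worst residual when one factor of $X\cdot X$ is perturbed by a matrix of norm at most $u\|X\|$. This is a normwise model. It does not describe the rounding errors of a particular implementation.

**Lemma 5.3.** Let $W$ be given by Eq. (12). If $\|X^2-W\|\le1/(10s^3K)$, then $\|X\|\ge K/(2s)$.

*Proof.* We use the notation of Lemma 3.1. Here $2^{-1/2}\le r<1$, $w_j=1$ for $j<p$, and $w_j\le2^{-1/2}$ for $j\ge p$. The numbers $\Delta_j$ therefore rise from 1 to $\Delta_p=K/\sqrt r$ and then fall back to 1. The matrix $Y$ in Eq. (4) satisfies $Y^2=S+E$, where
$$
\|E\|\le Kr^{-3/2}\|X^2-W\|\le1/(5s^3).
$$

The closed discs of radius $1/s$ around the $s$-th roots of unity are disjoint. On their boundaries, the resolvent of $S$ has norm $s$, and that of $S+tE$ has norm at most $2s$ for $0\le t\le1$. Hence each disc contains exactly one eigenvalue of $S+E$. It follows that $Y=f(S+E)$, where $f$ is a branch of $\sqrt z$ on each disc.

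On the discs, $|f|\le1.1$. Cauchy's formula and the resolvent identity give
$$
\|Y-f(S)\|\le1.1\cdot2s^2\|E\|<1/(2s).
$$
The matrix $f(S)$ is a square root of $S$, so $|f(S)_{p0}|\ge1/s$ by Lemma 3.1. Thus $|X_{p0}|=K|Y_{p0}|\ge K/(2s)$. ∎

**Theorem 5.4.** Let $0<u<1$.

1. Every non-zero $A\in\mathbb C^{s\times s}$ satisfies $\varepsilon_u(A)\le10su^{1/3}$.
2. There is a real matrix $W$ of order $s\le5+\frac43\log_2(1/u)$ with $\kappa_2(W)\le2$ and $\varepsilon_u(W)\ge u^{1/3}/(15s^3)$.

*Proof.* Part 1 follows directly from Theorem 2.4. Put $\delta=6su^{1/3}$. If $\delta\ge1$, take $X=0$. Otherwise, diagonalize the matrix $A+E$ of that theorem and take square roots of its eigenvalues. The resulting $X$ has $\|X\|^2\le128s^3\delta^{-2}\|A\|$. Therefore
$$
\varepsilon_u(A)\le\delta+128us^3\delta^{-2}\le10su^{1/3}.
$$

For part 2, take $W$ from Eq. (12) with the least odd $s\ge5$ for which $K\ge u^{-1/3}$. Then $K\le\sqrt2u^{-1/3}$, which gives the bound on $s$. By Lemma 5.3,
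$$
\varepsilon_u(W)\ge\min\left\{\frac1{10s^3K},\frac{uK^2}{4s^2}\right\}\ge\frac{u^{1/3}}{15s^3}.\qquad∎
$$

In particular, no bound of the form $\mathrm{poly}(s)\,u^{\beta}$ with $\beta>1/3$ holds, even for samples with condition number at most 2.

## 6 Conclusion and Future Research

We determined the worst-case cost of the square root in the single-step Nyström procedures. For condition numbers bounded away from 1, it is of order $\kappa^{(s-1)/2}/s^2$. Under symmetric pivoting, exponential growth can be unavoidable even when the matrix is normal and the Nyström approximation is exact. A large smallest singular value of the sample is therefore not enough to keep the single-step factors small. Replacing the two copies of $X$ in Eq. (2) by $I$ and $A_M$ gives the same $\hat M$ without this growth.

Two questions remain open. The first is whether, for each fixed $\kappa$, every matrix with condition number at most $\kappa$ has some ordering of its rows for which the root growth is polynomial in $s$. Corollary 5.2 shows that such an ordering may require on the order of $s/\log s$ interchanges. The second is the exact order of $\alpha(s,\kappa)$ when $\kappa$ tends to 1 as $s$ grows.
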